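# Meta Learning without Bounded Variance: An Exact Threshold Separating MAML from Biphasic MAML

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Chen and Karbasi proved that the gradient flow of Model-Agnostic Meta-Learning (MAML) and its biphasic variant (BI-MAML) converge linearly on $\mu$-strongly convex, $L$-smooth tasks. Their proofs require a bound on the gradient variance at every point of the space. We determine how far these results extend when the variance is controlled only at the optimum. For MAML there is an explicit threshold $\alpha_*$ on the inner step size, asymptotic to $4\sqrt\mu/L^{3/2}$. Below it, linear convergence to the global minimum persists. Above it, the MAML loss can have spurious local minima even when all tasks share one minimizer. The same threshold governs query complexity. Above $\alpha_*$, every randomized algorithm that sees only the MAML loss and its derivatives needs $e^{\Omega(d)}$ queries to approach the minimum in dimension $d$, and $\Omega(1/\varepsilon)$ queries to find an $\varepsilon$-stationary point. On the same instances BI-MAML does both in $O(\log\frac1\varepsilon)$ steps, so its first phase can give an exponential advantage.

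## 1 Introduction

Meta learning uses a collection of earlier tasks to make a new task easier to learn [13]. Model-Agnostic Meta-Learning (MAML) [5] does so by training an initialization from which one gradient step performs well. Given task losses $f_1,\dots,f_M:\mathbb R^d\to\mathbb R$, a distribution $p$ on this pool, and an inner step size $\alpha$, the expected loss and the MAML loss are
$$f(w)=\mathbb E_{i\sim p}f_i(w),\qquad F(w)=\mathbb E_{i\sim p}f_i(w-\alpha\nabla f_i(w)).$$

The loss $F$ can be non-convex even for strongly convex tasks, and its analyses usually control the task gradients throughout the domain. Finn et al. [6] and Fallah et al. [4] obtain strong convexity of $F$ from bounded gradients. Fallah et al. [3] find approximate stationary points under the uniform variance bound
$$\mathbb E_{i\sim p}\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma^2\quad\text{for all }w\in\mathbb R^d,\tag{1.1}$$
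and Ji et al. [8] treat several inner steps. The closest work to ours is by Xu, Chen and Karbasi [15]. For strongly convex tasks satisfying (1.1) and small $\alpha$, they show that $F$ has one critical point and that its gradient flow converges linearly. They also introduce BI-MAML, which descends on $f$ before descending on $F$. Their rates for the two methods have the same order, with BI-MAML saving Hessian evaluations and needing fewer restrictions on $\alpha$.

Condition (1.1) fails for any two quadratics with different Hessians. The usual remedy is to measure the variance only at the minimizer $x^*$ of $f$:
$$\sigma_*^2=\mathbb E_{i\sim p}\|\nabla f_i(x^*)\|^2 .$$
Mishchenko et al. [10] use variance at the optimum for a different, convex objective built from Moreau envelopes. A restriction $\alpha=O(\sqrt\mu/L^{3/2})$ appears in their first analysis, and they remove it with a finer one. On the negative side, Molybog and Lavaei [11] exhibit spurious minima of $F$ for rescaled copies of a linear-quadratic control task, a setting outside global smoothness and strong convexity. To our knowledge, neither an exact threshold nor an oracle lower bound was known for the present setting.

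In this paper, we ask whether $\sigma$ can be replaced by $\sigma_*$ in the results of [15]. The answer differs for the two algorithms.

- We find an explicit $\alpha_*$ below which the MAML flow converges linearly, under a condition involving only $\sigma_*$.
- For every $\alpha\in(\alpha_*,1/L)$, we construct two planar tasks with $\sigma_*=0$ whose MAML loss has a spurious local minimum.
- For the same range of $\alpha$, we prove query lower bounds against every algorithm that sees only $F$. Changing the outer optimizer therefore cannot move the threshold.
- We show that BI-MAML keeps its linear rate throughout $\alpha<1/L$, again under a condition involving only $\sigma_*$.

## 2 Preliminaries

We recall two standard tools and fix the oracle model. Norms of matrices and higher derivatives are Euclidean operator norms.

**Angles of positive definite matrices.** If a symmetric matrix $N$ has spectrum in $[a,b]\subset(0,\infty)$, the Kantorovich inequality [7] gives
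$$\langle x,Nx\rangle\ge\frac{2\sqrt{ab}}{a+b}\|x\|\|Nx\|.\tag{2.1}$$
Thus $N$ turns a vector by at most $\arcsin\frac{b-a}{b+a}$. Equality holds for $N=\operatorname{diag}(a,b)$ and $x=(a^{-1/2},b^{-1/2})$.

**Hiding a direction.** For $v$ uniform on the unit sphere of $\mathbb R^d$ and fixed $w$ with $\|w\|\le R$, the spherical cap bound [1] gives
$$\Pr(|\langle v,w\rangle|\ge r)\le2e^{-dr^2/(2R^2)}.\tag{2.2}$$
Hiding a minimizer outside a random slab is an established technique for approximately convex functions [12, 9]. Our work lies in realizing such a function exactly as the MAML loss of strongly convex tasks.

**Meta-loss algorithms.** A *meta-loss algorithm* chooses queries $w_1,w_2,\ldots\in\mathbb R^d$. Each is a measurable function of a random seed and of the values and all derivatives of $F$ at earlier queries. The output counts as a query. This model includes full-batch MAML with momentum, adaptive steps, Newton steps or random restarts. It does not give access to $f$ or to individual tasks.

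## 3 Main Results

Throughout, $0<\mu<L$, $\kappa>0$ and $0<\alpha<1/L$. We write $Q=L/\mu$, $\nu=1-\alpha L$, $f^*=\min f$ and $F^*=\inf F$.

### 3.1 The Two Algorithms and the Threshold

MAML iterates $w^+=w-\beta\nabla F(w)$, and the MAML ODE is $\dot w=-\nabla F(w)$. BI-MAML runs gradient descent on $f$ until $\|\nabla f(w)\|\le\varepsilon_0$ and runs MAML from then on. The BI-MAML ODE uses the two corresponding flows.

To define the threshold, put
$$\ell_-=\frac1L+\frac{\alpha}{1-\alpha\mu},\qquad \ell_+=\frac1\mu+\frac{\alpha}{1-\alpha L},\qquad k_1=\frac{1-\alpha\mu}{1-\alpha L},\qquad k_2=\frac{\ell_+}{\ell_-},$$
and
$$\theta_j=\arcsin\frac{k_j-1}{k_j+1},\qquad \eta=\Big(1-\frac{\alpha(L+\mu)}2\Big)\Big(1-\frac{\sin\theta_1}{\cos\theta_2}\Big).$$

**Proposition 3.1** (Proof in Appendix A). *The equation*
$$(\sqrt{k_1}-1)(\sqrt{k_2}-1)=2\tag{3.1}$$
*has a unique solution $\alpha_*\in(0,1/L)$. If $\alpha<\alpha_*$, then $0<\eta<1$. If $\alpha>\alpha_*$, then $\theta_1+\theta_2>\pi/2$. Moreover, $\alpha_*L\sqrt Q\le8$, and $\alpha_*L\sqrt Q\to4$ as $Q\to\infty$.*

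For example, $\alpha_*\approx0.38/L$ when $Q=100$, and $\alpha_*\approx0.04/L$ when $Q=10^4$.

### 3.2 Summary of Assumptions and Results

We keep the assumptions of [15] other than (1.1).

**Assumption 3.2.** Every $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$.

**Assumption 3.3.** Every $\nabla^2f_i$ is $\kappa$-Lipschitz.

**Theorem 3.4** (Convergence below the threshold, proof in Appendix B). *Under Assumptions 3.2 and 3.3, suppose that*
$$\alpha<\alpha_*\qquad\text{and}\qquad68\,\alpha\kappa\sigma_*\le\eta\nu^4\mu .$$
*Then $F$ has a unique critical point, which is its global minimizer. The MAML ODE converges to it from every initialization, and*
$$F(w(t))-F^*\le e^{-\eta^2\nu^3\mu t/7}\,(F(w(0))-F^*).$$
*If $\sigma_*=0$, each MAML step with $\beta=\eta/L$ satisfies $\|w^+-x^*\|^2\le(1-\eta^2\nu/Q)\|w-x^*\|^2$.*

Up to absolute constants, it suffices that $\alpha\lesssim\min\{\sqrt\mu/L^{3/2},\ \mu/(\kappa\sigma_*)\}$. In comparison, [15, Theorem 3.6] requires $\alpha\lesssim\min\{\mu/L^2,\ \mu^{3/2}/(\sqrt L\kappa\sigma)\}$. Both terms gain a factor $\sqrt Q$, and $\sigma$ is replaced by $\sigma_*$.

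The next two theorems show that $\alpha_*$ cannot be increased, even when $\sigma_*=0$. Call a pool *aligned* if its tasks are $C^\infty$, share a minimizer, satisfy Assumptions 3.2 and 3.3, and satisfy (1.1) for some finite $\sigma$. The positive constants $M,c,D$ below depend only on $\mu,L,\kappa,\alpha$.

**Theorem 3.5** (Spurious minima, proof in Appendices C and E). *Let $\alpha_*<\alpha<1/L$.*

*(a) There is an aligned pool of two tasks on $\mathbb R^2$ for which $F$ has a strict local minimum that is not global.*

*(b) For every $d\ge M$, there is an aligned pool of $M$ tasks on $\mathbb R^d$ for which the origin is such a minimum. From any rotation-invariant random initialization, the MAML ODE converges to the origin with probability at least $1-2e^{-cd}$.*

**Theorem 3.6** (Query lower bounds, proof in Appendix E). *Let $\alpha_*<\alpha<1/L$, and let $\mathcal P_d$ be the set of aligned pools of $M$ tasks on $\mathbb R^d$ with $\|x^*\|=D$. Fix any meta-loss algorithm.*

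*(a) For every $d\ge M$, there is a pool in $\mathcal P_d$ on which, with probability at least $1-2e^{-cd}$, each of the first $\lfloor e^{cd}\rfloor$ queries satisfies*
$$\|w-x^*\|\ge D/2\qquad\text{and}\qquad F(w)-F^*\ge\nu^2\mu D^2/8.$$

*(b) For every sufficiently small $\varepsilon$ and all sufficiently large $d$, there is a pool in $\mathcal P_d$ on which, with probability at least $1/2$, each of the first $\lfloor c/\varepsilon\rfloor$ queries satisfies $\|\nabla F(w)\|>\varepsilon$.*

These pools have large $\sigma$, so they fall outside the step size conditions of [15]. BI-MAML nevertheless solves them.

**Theorem 3.7** (Convergence of BI-MAML, proof in Appendix B). *Under Assumptions 3.2 and 3.3, suppose that $\alpha<1/L$ and*
$$8\alpha\kappa(\sigma_*+\sqrt Q\,\varepsilon_0)\le\nu^4\mu.$$
*With $\beta=1/(2L)$, the first phase of BI-MAML takes at most $\lceil2Q\log_+(\|\nabla f(w_0)\|/\varepsilon_0)\rceil$ steps. After $k$ further steps,*
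$$\frac{\|\nabla F(w)\|^2}{4L}\le F(w)-F^*\le\Big(1-\frac{\nu^2}{4Q}\Big)^k\Big(\frac{\varepsilon_0^2}{2\mu}+\frac{\sigma_*^2}{2L\nu^2}\Big).$$
*In the second phase of the BI-MAML ODE, the gap decays at least as fast as $e^{-\nu^2\mu t}$.*

On aligned pools the hypothesis only specifies how small $\varepsilon_0$ should be. With $\mu,L,\kappa,\alpha$ and the initial distance fixed, the worst-case query counts on these pools are as follows. The upper bounds do not depend on $d$.

| Method and goal | $\alpha<\alpha_*$ | $\alpha_*<\alpha<1/L$ |
|---|---|---|
| Best meta-loss algorithm, $\varepsilon$-optimal point | $O(\log\frac1\varepsilon)$ | $e^{\Omega(d)}$ |
| Best meta-loss algorithm, $\varepsilon$-stationary point | $O(\log\frac1\varepsilon)$ | $\Omega(1/\varepsilon)$ |
| BI-MAML, either goal | $O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ |

### 3.3 Small Step Size: Linear Convergence via Angle Analysis

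Consider a task minimized at the origin. Its gradient after adaptation turns out to be $N^{-1}w$ for a *symmetric* matrix $N$ with spectrum in $[\ell_-,\ell_+]$. This vector makes an angle of at most $\theta_2$ with $w$. The factor $A_i=I-\alpha\nabla^2f_i(w)$ in the meta-gradient turns it by at most a further $\theta_1$. When $\theta_1+\theta_2<\pi/2$, every task therefore moves the flow toward the minimizer. The following lemma also allows the minimizers to differ.

**Lemma 3.8** (Proof in Appendix B). *Under Assumption 3.2, translate so that $x^*=0$, and let $b_i=\nabla f_i(0)$. For every $w$ we can write*
$$\nabla f_i(w-\alpha\nabla f_i(w))=z_i+b_i-c_i,\qquad\|c_i\|\le\alpha L\|b_i\|/\nu,$$
*where*
$$\langle w,A_iz_i\rangle\ge\eta\langle w,z_i\rangle,\qquad\langle w,z_i\rangle\ge\max\{\nu\mu\|w\|^2,\ \|z_i\|^2/L\}.$$

This lemma takes the place of (1.1). It shows that the task gradients are small wherever $\nabla F$ is small, after which we can use local strong convexity as in [15].

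### 3.4 Large Step Size: Lower Bounds via a Decoy Landscape

Above the threshold, we can prescribe $F$ exactly on a region that an algorithm is unlikely to leave. Set
$$m=(\mu+L)/2,\qquad\lambda=1-\alpha m,\qquad m'=\lambda^2m.$$
Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$.

**Theorem 3.9** (Decoy landscape, proof in Appendix D). *Let $\alpha_*<\alpha<1/L$. There are constants $M$, $\kappa_0$, $r\le1/5$ and $R\ge2$, depending only on $\mu,L,\alpha$, with the following property. Define*
$$\Phi_0(w)=\frac{m'}2\|w\|^2\big(1-\omega(2\|w\|/r)\big).$$
*Let $d\ge M$, let $v\in\mathbb R^d$ be a unit vector, and let $\Theta$ be smooth and supported in $\{\|w\|\le2\}$, with $\|\nabla^j\Theta\|\le r^3$ for $0\le j\le3$. Then there is an aligned pool of $M$ tasks, with $\kappa=\kappa_0$ and common minimizer $v$, such that*
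$$F=\Phi_0+\Theta\quad\text{on}\quad\Omega_v=\{w:|\langle v,w\rangle|<r\}\cup\{w:\|w\|>R\}.$$

The construction starts from a planar task whose meta-gradient, at one point, drives the flow away from the minimizer. We place copies of this task in many planes through $v$. A bounded point of $v^\perp$ has a small projection onto most of these planes, so most copies are near their bad point simultaneously. Three auxiliary tasks then balance their combined effect. The last of them is modified only at its *adapted* points, which lets us cancel the remaining error exactly.

## 4 Conclusions

When variance is measured at the optimum, the linear convergence theorem for MAML extends up to $\alpha_*$ and fails for every $\alpha\in(\alpha_*,1/L)$. In that range no algorithm based on $F$ alone has a dimension-free linear rate, while BI-MAML still has one.

We have not treated the endpoint $\alpha=\alpha_*$. Our constants $M$, $1/c$ and $D$ are independent of $d$ and $\varepsilon$, but we do not bound them polynomially in $Q$. We also do not claim that the exponent in Theorem 3.6(b) is optimal. Methods that observe individual tasks, including minibatch MAML, lie outside the lower-bound model.

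## A Proof of Proposition 3.1

Let $\Delta=L-\mu$. Direct calculation gives
$$k_2=Qk_1\frac{1-\alpha\Delta}{1+\alpha\Delta},\qquad(\log k_1)'=\frac{\Delta}{(1-\alpha\mu)(1-\alpha L)},\qquad(\log k_2)'=(\log k_1)'-\frac{2\Delta}{1-\alpha^2\Delta^2},$$
where primes denote derivatives in $\alpha$. Since $(1-\alpha\mu)(1-\alpha L)<1-\alpha^2\Delta^2$, we have $(\log k_2)'>-(\log k_1)'$. Also
$$\theta_j'=\frac{\sqrt{k_j}}{1+k_j}(\log k_j)',$$
and $\sqrt k/(1+k)$ decreases for $k\ge1$.

If $\alpha\le1/(L+\mu)$, then $k_2\ge k_1$, so $\theta_1'+\theta_2'>0$. Otherwise $(1-\alpha\mu)+(1-\alpha L)<1$. This implies $(1-\alpha\mu)^2+(1-\alpha L)^2<1$, which is equivalent to $(\log k_2)'>0$. Hence $\theta_1+\theta_2$ is strictly increasing on $(0,1/L)$.

Its limits at the endpoints are $\arcsin\frac{Q-1}{Q+1}<\pi/2$ and $\pi$, so it equals $\pi/2$ at a unique $\alpha_*$. This equality reads $\frac{k_1-1}{k_1+1}=\frac{2\sqrt{k_2}}{k_2+1}$, which rearranges to (3.1). For $\alpha<\alpha_*$ we have $\sin\theta_1<\cos\theta_2$, and so $0<\eta<1$.

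Finally, $k_1(1-\alpha\Delta)\ge1$ gives $k_2\ge Q/2$. At $\alpha_*$, therefore,
$$\alpha_*\Delta/2\le\sin\theta_1=\cos\theta_2\le2\sqrt{2/Q}.$$
This yields $\alpha_*L\sqrt Q\le16\sqrt2/3<8$ for $Q\ge4$. For $Q<4$ the bound follows from $\alpha_*L<1$. As $Q\to\infty$ we obtain $\alpha_*L\to0$, so $\sin\theta_1\sim\alpha_*L/2$ and $\cos\theta_2\sim2/\sqrt Q$. ∎

## B Proof of the Upper Bounds

Translate so that $x^*=0$. Write
$$g_i=\nabla f_i(w),\qquad u_i=w-\alpha g_i,\qquad h_i=\nabla f_i(u_i),\qquad S=(\mathbb E\|h_i\|^2)^{1/2}.$$
Then $\nabla F=\mathbb EA_ih_i$, $\mathbb Eb_i=0$ and $\mathbb E\|b_i\|^2=\sigma_*^2$.

**Proof of Lemma 3.8.** Let $J_i$ and $J_i'$ be the averages of $\nabla^2f_i$ over the segments $[0,u_i]$ and $[u_i,w]$. Then
$$h_i=b_i+J_iu_i,\qquad h_i=(I-\alpha J_i')g_i.\tag{B.1}$$
Substituting into $w=u_i+\alpha g_i$ gives
$$w=N_ih_i-J_i^{-1}b_i,\qquad N_i=J_i^{-1}+\alpha(I-\alpha J_i')^{-1}.$$
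The matrix $N_i$ is symmetric, with spectrum in $[\ell_-,\ell_+]\subseteq[1/L,1/(\nu\mu)]$. Taking
$$z_i=N_i^{-1}w,\qquad c_i=\alpha N_i^{-1}(I-\alpha J_i')^{-1}b_i$$
proves every claim except the one involving $A_i$. For that claim, put $\bar a=1-\alpha(L+\mu)/2$. We have $\|A_i-\bar aI\|\le\alpha(L-\mu)/2=\bar a\sin\theta_1$. By (2.1),
$$\langle w,A_iz_i\rangle\ge\bar a\big(\langle w,z_i\rangle-\sin\theta_1\|w\|\|z_i\|\big)\ge\eta\langle w,z_i\rangle.\qquad∎$$

**Lemma B.1.** *At every point,*
$$f-\alpha S^2/\nu^2\le F\le f,\qquad(S-\sigma_*/\nu)^2\le2L(F-f^*)+\sigma_*^2/\nu^2.$$
*In particular, $F^*\ge f^*-\sigma_*^2/(2L\nu^2)$, and $F$ has compact sublevel sets.*

*Proof.* By (B.1), $\nu\|g_i\|\le\|h_i\|\le\|g_i\|$. Convexity and the descent lemma give $f_i(w)-\alpha\|g_i\|^2\le f_i(u_i)\le f_i(w)$, which proves the first claim.

For every $x$, smoothness and convexity give
$$\|\nabla f_i(x)-b_i\|^2\le2L\big(f_i(x)-f_i(0)-\langle b_i,x\rangle\big).\tag{B.2}$$
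Take $x=u_i$ and average. Since $-\mathbb E\langle b_i,u_i\rangle=\alpha\mathbb E\langle b_i,g_i\rangle\le\alpha\sigma_*S/\nu$, we get
$$S^2-2\sigma_*S\le2L(F-f^*)+2\alpha L\sigma_*S/\nu.$$
The identity $1+\alpha L/\nu=1/\nu$ gives the second claim. An upper bound on $F$ thus bounds $S$, then $f$, and then $\|w\|$. ∎

The next lemma is a pointwise form of the curvature estimate used in [6, 15].

**Lemma B.2.** *The map $\nabla F$ is locally Lipschitz. Along any $C^1$ curve, at almost every time,*
$$\tfrac{d}{dt}\nabla F(w)=B\dot w+e,\qquad\nu^2\mu I\preceq B\preceq LI,\qquad\|e\|\le\alpha\kappa S\|\dot w\|.$$
*Consequently, $F$ is $\nu^2\mu/2$-strongly convex and $2L$-smooth on any convex set where $\alpha\kappa S\le\nu^2\mu/2$.*

*Proof.* Write
$$\nabla F(w')-\nabla F(w)=\mathbb EA_i(w)\big(h_i(w')-h_i(w)\big)+\mathbb E\big(A_i(w')-A_i(w)\big)h_i(w').$$
The map $h_i$ is $C^1$ with Jacobian $\nabla^2f_i(u_i)A_i$, so the first term contributes $B=\mathbb EA_i\nabla^2f_i(u_i)A_i$. The second has norm at most $\alpha\kappa S(w')\|w'-w\|$. Integration along segments gives the last assertion. ∎

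**Proof of Theorem 3.4.** Put
$$G=\|\nabla F(w)\|,\qquad q=\mathbb E\langle w,z_i\rangle,\qquad E_0=\frac{16\sigma_*}{\nu\sqrt Q}.$$
By Lemma 3.8 and $\alpha L\sqrt Q\le8$,
$$\|\nabla F-\mathbb EA_iz_i\|=\|\mathbb E[(A_i-I)b_i-A_ic_i]\|\le2\alpha L\sigma_*/\nu\le E_0.$$
Hence $\eta\nu\mu\|w\|^2\le\eta q\le(G+E_0)\|w\|$, and
$$\|w\|\le\frac{G+E_0}{\eta\nu\mu},\qquad q\le\frac{(G+E_0)^2}{\eta^2\nu\mu},\qquad S\le\sqrt{Lq}+\frac{\sigma_*}{\nu}\le\frac{\sqrt QG+17\sigma_*}{\eta\nu^2}.\tag{B.3}$$
Let $K=\eta\nu^4\mu/(4\alpha\kappa\sqrt Q)$. The hypothesis says that $17\sigma_*\le\sqrt QK$.

*Small gradients.* On the open set $U=\{G<K\}$, (B.3) gives $\alpha\kappa S\le\nu^2\mu/2$. By Lemma B.2, the flow satisfies $\frac d{dt}G^2\le-\nu^2\mu G^2$ there. A trajectory starting at $w\in U$ therefore stays in $U$, has finite length, and converges to a critical point $\widehat w$. Moreover,
$$F(w)-F(\widehat w)=\int_0^\infty G^2\,dt\le\frac{\|\nabla F(w)\|^2}{\nu^2\mu}.\tag{B.4}$$

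By Lemma B.1, every trajectory exists for all positive times. It enters $U$ because $F$ is bounded below. Each critical point has a ball around it on which $F$ is strongly convex, so its basin of attraction is open. These disjoint basins cover the connected space $\mathbb R^d$. There is therefore exactly one critical point, and it is the global minimizer.

*Large gradients.* If $G\ge K$, then $E_0\le G/\nu$. By convexity, $\langle h_i,g_i\rangle\ge0$, and (B.3),
$$F(w)-f^*\le\mathbb E\langle h_i,u_i\rangle\le\mathbb E\langle h_i,w\rangle\le q+E_0\|w\|\le\frac{6G^2}{\eta^2\nu^3\mu}.$$
Lemma B.1 also gives $f^*-F^*\le\sigma_*^2/(2L\nu^2)\le G^2/(\nu^2\mu)$.

Together with (B.4), this proves $F-F^*\le7G^2/(\eta^2\nu^3\mu)$ everywhere. The rate follows from $\frac d{dt}F=-G^2$.

If $\sigma_*=0$, then $\langle w,\nabla F\rangle\ge\eta q$ and $G^2\le Lq$. With $\beta=\eta/L$,
$$\|w^+\|^2\le\|w\|^2-\eta^2q/L\le(1-\eta^2\nu/Q)\|w\|^2.\qquad∎$$

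**Proof of Theorem 3.7.** Each step of the first phase multiplies $\|\nabla f\|$ by at most $1-1/(2Q)$, which bounds its length. Put $\tau=\sqrt Q\varepsilon_0$. At the switch, $F\le f\le f^*+\varepsilon_0^2/(2\mu)$. Thus the switching point and all global minimizers of $F$ lie in
$$W=\{F\le f^*+\tau^2/(2L)\}.$$
By Lemma B.1, $S\le S_0:=2\sigma_*/\nu+\tau$ on $W$, and $W$ is contained in the convex set
$$V=\{f\le f^*+\tau^2/(2L)+\alpha S_0^2/\nu^2\}.$$
On $V$, applying (B.2) with $x=w$ gives
$$S\le\sigma_*+\sqrt{2L(f-f^*)}\le\sigma_*+\tau+\sqrt2S_0/\nu\le4(\sigma_*+\tau)/\nu^2.$$
By Lemma B.2, $F$ is $\nu^2\mu/2$-strongly convex and $2L$-smooth on $V$. Hence $\|\nabla F\|^2\ge\nu^2\mu(F-F^*)$ on $W$. The flow stays in $W$, which proves its rate.

For a discrete step from a noncritical $w\in W$, the segment $w-t\nabla F(w)$ initially lies in $W$. As long as it does and $t\le1/(2L)$, smoothness gives
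$$F(w-t\nabla F(w))\le F(w)-\tfrac t2\|\nabla F(w)\|^2.$$
This strict decrease prevents the segment from leaving $W$. A full step thus decreases $F$ by at least $\|\nabla F\|^2/(4L)$. Both stated inequalities follow, with the initial gap bounded by Lemma B.1. ∎

## C The Planar Construction

For a function $g$, write $\mathcal Mg(w)=g(u)$, where $u=w-\alpha\nabla g(w)$ is the *adapted point*. With $A=I-\alpha\nabla^2g(w)$,
$$\nabla\mathcal Mg(w)=A\nabla g(u),\qquad\nabla^2\mathcal Mg(w)=A\nabla^2g(u)A-\alpha\nabla^3g(w)[\nabla g(u)].\tag{C.1}$$
The operation $\mathcal M$ commutes with isometries and with the rescaling
$$g\mapsto D^2g(\cdot/D).\tag{C.2}$$
This rescaling preserves Assumption 3.2 and divides the Lipschitz constant of the Hessian by $D$.

Call a smooth function *admissible* if all eigenvalues of its Hessians lie in one compact subset of $(\mu,L)$. For $0<\delta\le1$ and $R_0>0$, we use the cutoff
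$$\chi(x)=\omega\big((\|x\|/R_0)^\delta\big),\qquad\|\nabla^j\chi(x)\|\le C_j\delta\|x\|^{-j}\quad(j\ge1).\tag{C.3}$$
It equals $1$ for $\|x\|\le R_0$ and $0$ for $\|x\|\ge2^{1/\delta}R_0$. The constants $C_j$ do not depend on $\delta$, $R_0$ or the dimension.

**Lemma C.1.** *Let $g_0,g_1$ be admissible.*

*(a) If their values and gradients agree at $x_0$, there is an admissible function equal to $g_1$ near $x_0$ and to $g_0$ outside any prescribed ball around $x_0$.*

*(b) There is an admissible function equal to $g_1$ on any prescribed ball and to $g_0$ outside a compact set.*

*Proof.* In (a), translate $x_0$ to $0$. The difference $g=g_1-g_0$ satisfies $|g(x)|\le C\|x\|^2$ and $\|\nabla g(x)\|\le C\|x\|$. This holds everywhere in (a), and for $\|x\|\ge1$ in (b), where we take $R_0\ge1$. By (C.3),
$$\nabla^2(g_0+\chi g)=(1-\chi)\nabla^2g_0+\chi\nabla^2g_1+O(\delta),$$
uniformly in $R_0$. Fix a small $\delta$. Then choose $R_0$ small for (a) and large for (b). ∎

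**Lemma C.2.** *If $\alpha_*<\alpha<1/L$, there is a compactly supported smooth $\psi:\mathbb R^2\to\mathbb R$ such that*
$$\varphi(s,y)=\tfrac m2(s^2+y^2)+\psi(s,y)$$
*is admissible, is minimized at $(1,0)$, and satisfies $\gamma:=\partial_s\mathcal M\varphi(0,0)>0$.*

*Proof.* By continuity, choose $\mu<\mu'<L'<L$ so that $\theta_1+\theta_2>\pi/2$ still holds with $\mu',L'$ in place of $\mu,L$. In this proof, $\ell_\pm$ and $\theta_j$ refer to $\mu',L'$. Set
$$h=(\ell_-^{-1/2},\ell_+^{-1/2}),\qquad u=\Big(\frac{h_1}{L'},\frac{h_2}{\mu'}\Big),\qquad g=\Big(\frac{h_1}{1-\alpha\mu'},\frac{h_2}{1-\alpha L'}\Big).$$
Then $w:=u+\alpha g=(\ell_-^{1/2},\ell_+^{1/2})$ makes angle $\theta_2$ with $h$.

Let $\phi_1,\phi_2$ be $C^1$ piecewise quadratics with $\phi_j'(0)=0$. Give $\phi_1$ curvature $L'$ to the left of $u_1$ and $\mu'$ to its right. Give $\phi_2$ curvature $\mu'$ to the left of $u_2$ and $L'$ to its right. The function $\phi_1(x_1)+\phi_2(x_2)$ has gradients $0,h,g$ at $0,u,w$, respectively. In particular, $u$ is the adapted point of $w$.

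By the equality case of (2.1), after a rotation or reflection, there is a symmetric $H$ with eigenvalues $\mu',L'$ such that $I-\alpha H$ turns $h$ by $\theta_1$ away from $w$. Since $\pi/2<\theta_1+\theta_2<\pi$,
$$\langle w,(I-\alpha H)h\rangle<0.$$

Mollify the function with an even nonnegative kernel of small support. The result is admissible. Its gradients at $0$ and $w$ are unchanged, because the function was quadratic near both points. Its gradient at $u$ changes arbitrarily little, so the strict inequality persists.

Use Lemma C.1(a) to make the Hessian at $w$ equal to $H$, within a ball excluding $0$ and $u$. By (C.1), the resulting $\varphi$ satisfies $\langle w,\nabla\mathcal M\varphi(w)\rangle<0$. An isometry and a rescaling move $w$ to $(0,0)$ and the minimizer to $(1,0)$. Finally, Lemma C.1(b), applied with a ball containing all three points in its interior, makes $\varphi$ equal to $\frac m2(s^2+y^2)$ outside a compact set. ∎

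**Proof of Theorem 3.5(a).** Take $\varphi$ from Lemma C.2. Let $u\ne0$ be the adapted point of the origin, and let $h=\nabla\varphi(u)$. Lemma 3.8, applied to this single task, shows that the first coordinate of $h$ is negative.

The first coordinate of $(I-\alpha H)h$ is therefore negative for $H=mI$ and positive for $H=\nabla^2\varphi(0)$. It vanishes for some $H$ on the segment between them. Install this Hessian at the origin by Lemma C.1(a), in a ball excluding $u$ and $(1,0)$. Now $\partial_s\mathcal M\varphi(0)=0$.

Next add $-K\langle h,x\rangle\|x\|^2\omega(\|x\|/\delta)$ to $\varphi$. For fixed $K$ and small $\delta$, this preserves admissibility and the minimizer, and it vanishes near $u$. By (C.1), it leaves $\nabla\mathcal M\varphi(0)$ unchanged and adds
$$\alpha K(2\|h\|^2I+4hh^\top)$$
to $\nabla^2\mathcal M\varphi(0)$. Choose $K$ so that the resulting Hessian is positive definite.

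Take the tasks $\varphi(s,y)$ and $\varphi(s,-y)$ with equal weights. Then $\nabla F(0)=0$ and $\nabla^2F(0)\succ0$. Both tasks are minimized at $x^*=(1,0)$. Whenever the tasks share a minimizer, $F^*=f^*$ and $\|u_i-x^*\|\ge\nu\|w-x^*\|$, so
$$F(w)-F^*\ge\tfrac12\nu^2\mu\|w-x^*\|^2.\tag{C.4}$$
The origin is thus not a global minimizer.

The tasks equal the same quadratic outside a compact set. They therefore satisfy (1.1) and have bounded third derivatives. Rescaling by (C.2) gives the prescribed $\kappa$. ∎

## D Proof of Theorem 3.9

We choose a small $r$, then a small $\delta$, then a large $R$, and finally a large $n$. The pool has $M=n+3$ tasks. Let $s=\langle v,w\rangle$, and let $y_1,\dots,y_n$ be coordinates along orthonormal vectors perpendicular to $v$. Constants $C$ depend only on $\mu,L,\alpha$, while $C_r$ may also depend on $r$.

### Step 1: A family of nearly balanced pools

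Take $\psi$ and $\gamma$ from Lemma C.2. For $t\in[0,1]$, put
$$\Psi(t,s,y)=\mathcal M\big[\tfrac m2\|\cdot\|^2+t\psi\big](s,y)-\tfrac{m'}2(s^2+y^2).$$
This function is smooth and compactly supported in $[0,1]\times\mathbb R^2$. Expand
$$\Psi(t,s,0)=e_0(t)+e_1(t)s+e_2(t)s^2+O(s^3).$$
Here $e_j(0)=0$ and $e_1(1)=\gamma$. Set $p_0=\gamma/(3(\gamma+m'))$, and define smooth functions $a_0,a_1,a_3$ of $t$ by
$$\begin{aligned}
p_0m'(a_1+2)&=(1-3p_0)e_1,\\
p_0\big(\tfrac{m-m'}2(a_1^2+2)-a_0\big)&=(1-3p_0)e_0,\\
-3p_0\alpha m\lambda\,a_3&=(1-3p_0)e_2.
\end{aligned}\tag{D.1}$$
In particular, $a_1(1)=1$, $a_1(0)=-2$ and $a_3(0)=0$.

With $w_\tau=w+(\tau-s)v$, define
$$Z(w)=-\frac{m'\omega(s/2)}{2p_0\alpha m\lambda}\int_0^s\|w_\tau\|^2\omega(2\|w_\tau\|)\,d\tau,\qquad\zeta_t(w)=a_3(t)s^3\omega\Big(\frac s{2r}\Big)+r^3Z(w/r).$$
The function $Z$ is supported in $\{|s|\le4,\ \|w-sv\|\le1\}$. Hence $\zeta_t$ vanishes for $|s|\ge4r$, and $\|\nabla^j\zeta_t\|\le Cr^{3-j}$ for $j\le4$. On the slab $|s|\le2r$,
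$$p_0\alpha m\lambda\,\partial_s\zeta_t=-(1-3p_0)e_2(t)s^2+\Phi_0(w)-\tfrac{m'}2\|w\|^2.\tag{D.2}$$

For fixed $t$, consider the tasks $f_i^t(w)=\frac m2\|w\|^2+P_i(t,w)$ given by the following table.

| Task | Weight | $P_i(t,w)$ |
|---|---|---|
| $1\le i\le n$ | $(1-3p_0)/n$ | $t\psi(s,y_i)$ |
| $n+1$ | $p_0$ | $-ma_1(t)s+a_0(t)$ |
| $n+2$ | $p_0$ | $-ms+\zeta_t(w)$ |
| $n+3$ | $p_0$ | $-ms$ |

For small $r$ they are admissible, uniformly in $t$, $n$ and $d$. We compute their MAML loss $F^t$ on the slab.

For $i\le n$, we have $\mathcal Mf_i^t=\frac{m'}2\|w\|^2+\Psi(t,s,y_i)$. For the quadratic parts of the other tasks, use
$$\mathcal M\big[\tfrac m2\|w\|^2-mas\big]=\tfrac{m'}2\|w\|^2-m'as-\tfrac{m-m'}2a^2.\tag{D.3}$$
The adapted point of task $n+2$ has $s$-coordinate at least $\alpha m-2r-Cr^2>4r$, so $\zeta_t$ vanishes there. Adding $\zeta_t$ thus changes this task's MAML loss by exactly
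$$\alpha m\lambda\,\partial_s\zeta_t-\alpha m\lambda\langle w,\nabla\zeta_t\rangle+\tfrac12m\alpha^2\|\nabla\zeta_t\|^2.$$
On the slab, the $j$th derivatives of the last two terms are at most $Cr^{3-j}$ for $j\le2$. Indeed, $\langle w,\nabla s^3\rangle=3s^3$, and $Z(w/r)$ is supported in $\|w\|\le5r$. The Taylor remainder of $\Psi(t,s,0)$ obeys the same bounds.

Summing and using (D.1) and (D.2), we obtain
$$F^t=\Phi_0+\rho_t+\frac{1-3p_0}{n}\sum_{i=1}^n\big(\Psi(t,s,y_i)-\Psi(t,s,0)\big),\qquad\|\nabla^j\rho_t\|\le Cr^{3-j}.$$
The averaged sum and its first two $s$-derivatives are bounded by $\frac Cn\sum_i|y_i|\le C\|w\|/\sqrt n$. Its $y$-gradient and its mixed $(s,y)$ Hessian block have norm at most $C/\sqrt n$. Its $y$-Hessian is diagonal with norm at most $C/n$. Consequently,
$$\|\nabla^j(F^t-\Phi_0)(w)\|\le Cr^{3-j}+\frac{C(1+\|w\|)}{\sqrt n}\qquad(|s|\le2r,\ 0\le j\le2).\tag{D.4}$$

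### Step 2: Removing the dependence on $v$ far from the origin

Take $\chi$ from (C.3) with $R_0=2$, so that $\|\nabla^j\chi(x)\|\le C\delta(1+\|x\|)^{-j}$ for $1\le j\le4$. Define
$$\tilde f_i(w)=\tfrac m2\|w\|^2+P_i(\chi(w),w),$$
and let $\tilde F$ be the MAML loss of these tasks with the same weights.

**Lemma D.1.** *Fix $w$, put $t=\chi(w)$, and hold $t$ constant when differentiating $f_i^t$. Then $\|\nabla^2\tilde f_i(w)-\nabla^2f_i^t(w)\|\le C_r\delta$. If $|s|\le1$, then also*
$$\|\nabla^j\mathcal M\tilde f_i(w)-\nabla^j\mathcal Mf_i^t(w)\|\le C_r\delta\qquad(0\le j\le2).$$

*Proof.* Each $P_i$ is a smooth function of $t$ times $s$, plus a bounded function with bounded derivatives. Fix a point $x$ and $1\le j\le3$. Every chain-rule term in $\nabla^j\tilde f_i(x)-\nabla^jf_i^{\chi(x)}(x)$ contains a derivative of $\chi$. An unbounded factor, of size $O(1+|\langle v,x\rangle|)$, occurs only when all $j$ derivatives fall on copies of $\chi$. Therefore
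$$\|\nabla^j\tilde f_i(x)-\nabla^jf_i^{\chi(x)}(x)\|\le C_r\delta\Big(\frac1{1+\|x\|}+\frac{1+|\langle v,x\rangle|}{(1+\|x\|)^j}\Big).\tag{D.5}$$
This proves the first claim. It also shows that $\|\nabla\tilde f_i(x)-mx\|\le C_r$ everywhere.

Now let $|s|\le1$, and let $u,\bar u$ be the adapted points of $w$ for $\tilde f_i$ and $f_i^t$. By (D.5), $\|u-\bar u\|\le C_r\delta/(1+\|w\|)$. Both points are within $C_r$ of $\lambda w$. Thus $\langle v,u\rangle$ is bounded, and integrating the radial derivative of $\chi$ gives
$$|\chi(u)-t|\le C\delta\Big|\log\frac{1+\|u\|}{1+\|w\|}\Big|\le C_r\delta.$$
Compare $\tilde f_i$ with $f_i^{\chi(u)}$ at $u$, then change the parameter to $t$, and then move from $u$ to $\bar u$. This yields
$$\|\nabla^j\tilde f_i(u)-\nabla^jf_i^t(\bar u)\|\le C_r\delta\qquad(0\le j\le2).$$
The case $j=0$ of the second claim follows at once.

For $j=1,2$, use (C.1). The factors evaluated at $w$ are bounded and differ by at most $C_r\delta/(1+\|w\|)$. The factors evaluated at the adapted points are at most $C_r(1+\|w\|)$ and differ by at most $C_r\delta$. Each product therefore changes by at most $C_r\delta$. ∎

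Choose $\delta$ so that the tasks $\tilde f_i$ are admissible and the errors in Lemma D.1 are at most $r^3$. Near $v$ we have $\chi=1$ and $\zeta_t=0$. Since $a_1(1)=1$, every task is minimized at $v$.

Choose $R\ge2$ so large that, for $\|w\|\ge R$, the point $w$ and all its adapted points lie outside the support of $\chi$. This choice is independent of $n$ and $d$. At these points the tasks are quadratics. Equations (D.3) and (D.1) at $t=0$ give
$$\tilde F(w)=\tfrac{m'}2\|w\|^2=\Phi_0(w)\qquad(\|w\|\ge R).$$
Finally, choose $n\ge(1+R)^2/r^6$. The residual $\rho=\Phi_0+\Theta-\tilde F$ is supported in $\{\|w\|\le R\}$. By (D.4) and Lemma D.1,
$$\|\nabla^j\rho\|\le Cr^{3-j}\qquad(|s|\le2r,\ 0\le j\le2),\tag{D.6}$$
where $C$ is independent of $r$.

### Step 3: Exact correction at the adapted points

Task $n+3$ has the affine adaptation map $\mathcal T(w)=\lambda w+\alpha mv$. Put $\xi(w)=\omega(s/r)\rho(w)/p_0$, and define the final tasks by
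$$f_{n+3}=\tilde f_{n+3}+\xi\circ\mathcal T^{-1},\qquad f_i=\tilde f_i\quad(i\le n+2).$$
By (D.6), the added term has Hessian at most $Cr$ in norm, so $f_{n+3}$ is admissible for small $r$. Since $\lambda+\alpha m=1$, the added term is supported in
$$\{|s-\alpha m|\le2r\}\cap\{\|w\|\le R\}.$$
For small $r$, this set misses both $v$ and $\Omega_v$. The minimizer is therefore still $v$, and the adaptation map on $\Omega_v$ is still $\mathcal T$. On $\Omega_v$ we conclude that
$$F=\tilde F+p_0\xi=\tilde F+\rho=\Phi_0+\Theta.$$

It remains to check regularity. The derivatives of $\tilde f_i$ of orders two through four are bounded independently of $d$ and $v$. Hence the derivatives of $\rho$ up to order three are bounded independently of $d$, $v$ and $\Theta$. This gives a common Hessian Lipschitz constant $\kappa_0$. Each $\nabla f_i(w)-mw$ is bounded, which gives (1.1). ∎

## E Proof of the Lower Bounds

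We work with the pools of Theorem 3.9, for which $\|x^*\|=1$. Rescaling by (C.2) with $D=\kappa_0/\kappa$ then gives the stated results. It multiplies distances and gradients by $D$ and function values by $D^2$. We take $c\le r^2/(4R^2)$.

**Proof of Theorem 3.5(b).** Take $\Theta(w)=c_0\|w\|^2\omega(\|w\|)$ with a small constant $c_0>0$. The function $\Phi_0+\Theta$ is radial and has positive radial derivative away from $0$. Thus the origin is a strict local minimum of $F$, and it is not global by (C.4).

If $|\langle v,w(0)\rangle|<(r/R)\|w(0)\|$, the whole segment from $w(0)$ to $0$ lies in $\Omega_v$. The flow follows this segment and converges to $0$. Inequality (2.2), applied to the direction of $w(0)$, gives the probability bound. ∎

**Proof of Theorem 3.6(a).** Take $\Theta=0$ and draw $v$ uniformly from the unit sphere. Run the algorithm on $\Phi_0$, so that its queries are independent of $v$. By (2.2) and a union bound, its first $\lfloor e^{cd}\rfloor$ queries lie in $\Omega_v$ with probability at least $1-2e^{-cd}$. Some fixed $v$ attains this bound over the random seed alone.

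Since $\Omega_v$ is open, on this event the run on $F$ is identical to the run on $\Phi_0$. Every point of $\Omega_v$ is at distance at least $1/2$ from $v$. Inequality (C.4) bounds the gap. ∎

For part (b), we plant a known hard function in the ball where $\Phi_0$ vanishes.

**Lemma E.1** (Carmon et al. [2, Section 4]). *There are smooth functions $\bar f_T:\mathbb R^T\to\mathbb R$, for $T\ge1$, with the following properties.*

1. *We have $|\bar f_T|\le12T$ and $\|\nabla\bar f_T\|\le23\sqrt T$. The second and third derivatives are bounded by an absolute constant.*
2. *If $|x_T|<1$, then some $j$ satisfies $|x_j|<1$ and $|\partial_j\bar f_T(x)|>1$.*
3. *If $|x_j|<1/2$ for every $j\ge k$, then $\bar f_T(x)=\bar f_k(x_1,\dots,x_k)$.*

The random rotation argument below follows [14, 2].

**Proof of Theorem 3.6(b).** For orthonormal $o_1,\dots,o_T\in\mathbb R^d$, let
$$\Gamma(x)=\omega\Big(\frac{\|x\|}{B\sqrt T}\Big)\,\bar f_T(\langle o_1,x\rangle,\dots,\langle o_T,x\rangle),\qquad B=\max\{50,\,12\|\omega'\|_\infty\}.$$
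Then $\|\nabla\Gamma\|\le24\sqrt T$, and the second and third derivatives of $\Gamma$ are bounded independently of $T$ and $d$. We claim that
$$\|\nabla\Gamma(x)+x/2\|>1/2\qquad\text{whenever }|\langle o_T,x\rangle|<1.\tag{E.1}$$
For $\|x\|<B\sqrt T$, project onto the vector $o_j$ supplied by property 2. For $\|x\|\ge B\sqrt T$, use $\|x\|/2\ge25\sqrt T$.

Set $\tau=r/(4B\sqrt T)$ and
$$\Theta(w)=c_0\Big(\tau^3\Gamma(w/\tau)+\frac\tau4\|w\|^2\omega(\|w\|)\Big),\qquad\Phi=\Phi_0+\Theta.$$
For a small $c_0>0$ independent of $T$ and $d$, Theorem 3.9 applies to $\Theta$. The term involving $\Gamma$ is supported in $\|w\|\le r/2$, where $\Phi_0=0$. We bound $\nabla\Phi$ in three regions.

- If $\|w\|\le r/2$ and $|\langle o_T,w\rangle|<\tau$, then (E.1) gives $\|\nabla\Phi(w)\|>c_0\tau^2/2$.
- If $r/2<\|w\|\le1$, the radial derivative is at least $c_0\tau\|w\|/2>c_0\tau^2/2$.
- If $\|w\|>1$, the radial derivative is at least $m'-Cc_0>c_0\tau^2/2$, provided $c_0$ is small.

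Choose $T=\lfloor c_0r^2/(32B^2\varepsilon)\rfloor$, so that $c_0\tau^2/2\ge\varepsilon$.

Draw $v$ and the orthonormal tuple $(o_j)$ uniformly and independently. Let $\Phi^{(k)}$ be obtained from $\Phi$ by replacing $\bar f_T$ with $\bar f_k$ of the first $k$ coordinates. Simulate the algorithm by answering its $k$th query with $\Phi^{(k)}$.

In this simulation, $w_k$ depends only on the seed and on $o_1,\dots,o_{k-1}$. Conditionally on these, each $o_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. Consider the event that, for every $k\le T$:

- $w_k\in\Omega_v$;
- either $\|w_k\|>r$, or $|\langle o_j,w_k\rangle|<\tau/2$ for all $j\ge k$.

By (2.2), this event fails with probability at most
$$2Te^{-dr^2/(2R^2)}+2T^2e^{-(d-T)\tau^2/(8r^2)},$$
which is below $1/2$ for large $d$. Fix $v$ and $(o_j)$ for which the event has probability at least $1/2$ over the seed.

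On this event, property 3 and Theorem 3.9 give $F=\Phi=\Phi^{(k)}$ near $w_k$ for every $k\le T$. The actual run therefore agrees with the simulation. By the three bounds above, each of its first $T$ queries has $\|\nabla F(w_k)\|>\varepsilon$. Since $T=\Omega(1/\varepsilon)$, decreasing $c$ if necessary completes the proof. ∎
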